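\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{Optimal approximation of extreme eigenvalues of hypergraph tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} In this paper, we determine how well the least H-eigenvalue of the adjacency tensor of a $4$-uniform hypergraph can be approximated in polynomial time. Unless $\mathrm{P}=\mathrm{NP}$, the best factor has order $\Delta^{2/3}$, where $\Delta$ is the maximum degree. First, we attain this factor by rounding a convex relaxation in two ways. Then we prove a matching hardness result for simple unweighted hypergraphs. In terms of the number $n$ of vertices, the optimal exponent is $2$, both for this eigenvalue and for the least adjacency Z-eigenvalue. Furthermore, for every even order $r\ge4$ we classify the twelve extreme H- and Z-eigenvalues of the adjacency, Laplacian and signless Laplacian tensors. Six are computable in polynomial time and six are NP-hard. For the largest Laplacian H-eigenvalue, the best factor is exactly $2$.

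\section{Introduction}

Spectral hypergraph theory applies the tensor eigenvalues of Qi \cite{qi05} and Lim \cite{lim} to the adjacency tensor $\cA$, the Laplacian tensor $\cL$ and the signless Laplacian tensor $\cQ$ of a uniform hypergraph \cite{cd,qi14}. The least H-eigenvalue of $\cA$, for example, gives bounds on independence numbers \cite{hzb}, and many estimates for it are known \cite{lzz}.

The largest H-eigenvalues of $\cA$ and $\cQ$ are covered by Perron--Frobenius theory and can be computed in polynomial time \cite{fg}. Chang, Chen and Qi \cite{ccq} asked how to compute the other extreme eigenvalues, and proposed a quasi-Newton method. Chang and Zhu \cite{cz} developed the cubic regularization method ACRCET for the same purpose and tested it on $4$-uniform hypergraphs. These methods seek stationary points and rely on random restarts. Their analysis does not say how close to the extreme eigenvalue one gets in polynomial time. Eigenvalue problems for general tensors are NP-hard \cite{hl,nes}, but this does not decide the matter for hypergraph tensors, whose nonzero off-diagonal entries are all equal and have distinct indices.

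The closest approximation results concern systems of parity equations, where one optimizes over $\{\pm1\}^n$ and measures the advantage over a random assignment \cite{hv}. If each variable occurs at most $\Delta$ times, H\aa stad \cite{has00} obtains a factor $O(\Delta)$. Barak et al.\ \cite{bar} obtain $O(\sqrt\Delta)$ for odd arity and for triangle-free instances, matching a lower bound from the work of Trevisan \cite{tre}. For even arity, their general argument finds a value of large modulus without controlling its sign. The sign is the whole difficulty for the least eigenvalue.

We show that, for the least adjacency H-eigenvalue of a $4$-uniform hypergraph, the correct order is $\Delta^{2/3}$ (Theorems \ref{thm:alg} and \ref{thm:sharp}). We also obtain the classification in Table \ref{tab}. Its entry $\Delta$ for $\cQ$ explains the value $2$ that Chang and Zhu observed for loose cycles \cite[Table 4]{cz}.

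\begin{table}[ht]
\centering\small
\caption{Extreme eigenvalues for a fixed even order $r\ge4$, assuming $\mathrm{P}\ne\mathrm{NP}$.}
\label{tab}
\begin{tabular}{ccccc}
\toprule
 & $\lambda^H_{\max}$ & $\lambda^H_{\min}$ & $\lambda^Z_{\max}$ & $\lambda^Z_{\min}$\\
\midrule
$\cA$ & polynomial time & no constant factor & NP-hard & NP-hard\\
$\cL$ & best factor $2$ & $0$ & $\Delta$ & $0$\\
$\cQ$ & polynomial time & no constant factor & $\Delta$ & no constant factor\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work. Correcting a random vector by a gradient step, and choosing the step by polynomial interpolation, follows ideas in \cite{bar}. Our first reduction combines a four-query test of the kind introduced by H\aa stad \cite{has01} with an expander step in the spirit of \cite{ds,mos}. There are two main new steps. The first divides the edges according to how they split into heavy pairs, which controls the sign in the rounding. The second simulates a quartic form with nonnegative integer coefficients by a symmetric $0/1$ tensor while preserving its nonnegativity.

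The paper is organized as follows. Section 2 collects definitions and known results. We present the algorithm in Section 3 and analyze it in Section 4. Section 5 proves hardness for regular hypergraphs of every even order, and Section 6 proves that $\Delta^{2/3}$ is optimal. Section 7 completes the classification, and Section 8 concludes.

\section{Preliminary}

Throughout, $r\ge4$ is a fixed even integer. An $r$-graph $G$ has vertex set $[n]$ and a nonempty set $E$ of $r$-element subsets, called edges. Its degrees are $d_i$ and its maximum degree is $\Delta$. We write
\[
x^S=\prod_{i\in S}x_i,\qquad f(x)=\sum_{e\in E}x^e .
\]
For a tuple $\tau$, the product $x^\tau$ is taken with multiplicity. The norm $\|\cdot\|_s$ is defined by a sum, and $\|\cdot\|_{L^s}$ by an average.

\begin{Definition}[Hypergraph tensors \cite{cd,qi14}]
The symmetric tensors $\cA$, $\cL$ and $\cQ$ of $G$ are given by
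\[
\cA x^r=rf(x),\quad \cL x^r=\sum_i d_ix_i^r-rf(x),\quad \cQ x^r=\sum_i d_ix_i^r+rf(x).
\]
\end{Definition}

\begin{Definition}[Extreme eigenvalues \cite{qi05}]
For a symmetric tensor $\mathcal T$ of order $r$, the H-eigenvalues $\lambda^H_{\min}$ and $\lambda^H_{\max}$ are the extreme values of $\mathcal Tx^r/\|x\|_r^r$ over real $x\ne0$. The Z-eigenvalues $\lambda^Z_{\min}$ and $\lambda^Z_{\max}$ are the extreme values of $\mathcal Tx^r/\|x\|_2^r$.
\end{Definition}

The AM--GM inequality and a vector supported on one edge give
\begin{equation}\label{triv}
|\cA x^r|\le\sum_i d_ix_i^r,\qquad \lambda^H_{\min}(\cA)\le-1,\qquad \lambda^Z_{\min}(\cA)\le-r^{1-r/2}.
\end{equation}
To approximate $\lambda$ within a factor $\alpha\ge1$ is to return a number between $\lambda/\alpha$ and $\lambda$. We use three known results.

\begin{Proposition}[Bonami's inequality \cite{od}]\label{bonami}
A polynomial $L$ of degree at most $4$ in independent uniform signs satisfies $\|L\|_{L^4}\le9\|L\|_{L^2}$.
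\end{Proposition}

A projection game is a biregular bipartite graph with sides $U$ and $V$, label sets $\Lambda_U$ and $\Lambda_V$, and a map $\pi_{uv}:\Lambda_V\to\Lambda_U$ on each edge. Its value is the largest fraction of edges with $\pi_{uv}(\ell_v)=\ell_u$ under a labeling $\ell$.

\begin{Proposition}[\cite{almss,raz,fei}]\label{game}
For every $\delta>0$ it is NP-hard to distinguish projection games of value $1$ from those of value at most $\delta$, with degrees and label sets depending only on $\delta$.
\end{Proposition}

\begin{Proposition}[Expanders, see \cite{alon}]\label{exp}
For every $\delta>0$ there is $t$ such that, on any given number of vertices, one can construct in polynomial time a $t$-regular multigraph whose transition matrix has norm at most $\sqrt\delta$ on vectors of mean zero.
\end{Proposition}

\section{Computation of the least H-eigenvalue}

In Sections 3 and 4 we take $r=4$ and write $\lambda=\lambda^H_{\min}(\cA)$.

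\subsection{A convex relaxation}

Let $\mathcal P$ be the set of pairs of vertices contained in an edge. A \emph{split} of an edge is one of its three partitions into two pairs. With $X$ a symmetric matrix indexed by $\mathcal P$, consider
\begin{equation}\label{relax}
\begin{aligned}
\min\ \sum_{e\in E}m_e\quad\text{s.t.}\quad
&X\succeq0,\quad y\ge0,\quad \textstyle\sum_i y_i\le1,\\
&X_{pq}=m_e\ \text{ for every split }\{p,q\}\text{ of }e\in E,\\
&X_{pp}\le\sqrt{y_iy_j}\ \text{ for }p=\{i,j\}\in\mathcal P.
\end{aligned}
\end{equation}
If $\|x\|_4=1$, then $X_{pq}=x^px^q$ and $y_i=x_i^4$ are feasible. So the optimum is at most $\lambda/4\le-1/4$.

The feasible set is convex and bounded, and has a polynomial time membership test. Within the space defined by the equations, it contains a ball of inverse polynomial radius around $X=I/(4n)$, $y_i=1/(2n)$. Hence the ellipsoid method \cite{gls} finds in polynomial time a rational feasible point with
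\begin{equation}\label{nu}
\nu:=-\sum_e m_e\ge|\lambda|/8 .
\end{equation}

\subsection{Heavy pairs}

Choose rationals $v_i^0\in(\sqrt{y_i},\sqrt{y_i}+1/n]$, so that $\|v^0\|_2\le2$. Define the matrix $H$ by $(Hv)_i=\sum_{e\ni i}\sum_{k\in e}v_k$. It is symmetric and nonnegative, with row sums at most $4\Delta$. Put
\begin{equation}\label{defu}
v=\Big(I-\frac{H}{8\Delta}\Big)^{-1}v^0,\qquad u_i=\sqrt{v_i},\qquad \sigma_e=\sum_{k\in e}u_k^2 .
\end{equation}
The Neumann series gives $v\ge v^0$ and $\|v\|_2\le4$. Also $Hv=8\Delta(v-v^0)$. Therefore
\begin{equation}\label{env}
\sum_i u_i^4\le16,\quad X_{pp}\le(u^p)^2,\quad |m_e|\le u^e,\quad \sum_{e\ni i}\sigma_e\le8\Delta u_i^2 .
\end{equation}

Let $K=\lceil\Delta^{2/3}\rceil$ and $D=24\Delta/K$, so that $D^2\le576K$. A pair $\{i,j\}\in\mathcal P$ is \emph{heavy}, written $i\sim j$, if
\[
\sum_{e\supset\{i,j\}}\sigma_e>Ku_iu_j ,
\]
and \emph{light} otherwise. This can be tested exactly by squaring. An edge through $i$ contains three pairs through $i$, so \eqref{env} gives
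\begin{equation}\label{heavy}
\sum_{j\sim i}u_j\le Du_i .
\end{equation}
Let $k_e\in\{0,1,2,3\}$ count the splits of $e$ into two heavy pairs, and set
\[
F=\{e\in E:k_e\ne1\},\qquad W=\sum_{e\in F}u^e .
\]

\subsection{Two rounding steps}

\emph{Pair step.} Let $Y$ be $\sqrt{|\mathcal P|}$ times a uniformly random column of $X^{1/2}$, so that $\E YY^T=X$. Start from $x=0$. For each heavy pair $p=\{i,j\}$ with $i<j$, draw an independent uniform sign $\gamma_p$. Add $\gamma_p\sqrt{|Y_p|}$ to $x_i$ and $\gamma_p\,\mathrm{sgn}(Y_p)\sqrt{|Y_p|}$ to $x_j$.

\emph{Gradient step with parameter $\theta$.} For each $e\in F$, choose a vertex of $e$ at which $u$ is smallest, and call it the \emph{owner} of $e$. Draw independent uniform signs $\xi_1,\dots,\xi_n$ and put
\[
L_a=\sum_{e\in F\text{ owned by }a}\xi^e,\qquad x_a=u_a\xi_a(1+\theta L_a).
\]

The pair step will succeed when $W$ is small, and the gradient step when $W$ is large.

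\begin{algorithm}
\caption{Approximation of the least adjacency H-eigenvalue of a $4$-graph.}
\label{alg}
\begin{algorithmic}[1]
\STATE Find a feasible point of \eqref{relax} satisfying \eqref{nu}.
\STATE Compute $u$ from \eqref{defu}, the heavy pairs and the set $F$.
\STATE Set $\theta_0=1/(20000K)$ and $\beta=10^{-8}\nu/K$.
\STATE Run the pair step and the four gradient steps with $\theta\in\{\pm\theta_0,\pm\theta_0/2\}$. In each run, fix the random choices one at a time so that the conditional expectation of $f(x)+\beta\|x\|_4^4$ does not increase.
\STATE Return the vector with the least value of $f(x)+\beta\|x\|_4^4$.
\end{algorithmic}
\end{algorithm}

\section{Approximation analysis}

In this section, we estimate the expected value of $f$ for each rounding step and then combine the estimates.

\begin{Lemma}\label{lem:pair}
The pair step satisfies $\E f(x)\le-\nu+2W$ and $\E\|x\|_4^4\le48D^2$.
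\end{Lemma}
\begin{proof}
In the expansion of $x^e$, each vertex of $e$ chooses a heavy pair containing it. A term survives averaging over $\gamma$ only if every chosen pair is chosen by both its vertices. So $\E_\gamma x^e$ is the sum of $Y_pY_q$ over the splits of $e$ into heavy pairs, and $\E x^e=k_em_e$. By \eqref{env},
\[
\E f(x)=-\nu+\sum_{e\in F}(k_e-1)m_e\le-\nu+2W .
\]
Next, $\E_\gamma x_i^4\le3(\sum_{j\sim i}|Y_{\{i,j\}}|)^2$. Minkowski's inequality, \eqref{env} and \eqref{heavy} give $\E x_i^4\le3(\sum_{j\sim i}u_iu_j)^2\le3D^2u_i^4$. Now sum over $i$.
\end{proof}

For the gradient step we have
\begin{equation}\label{poly}
\E f(x)=\sum_{e\in E}u^e\,\E\Big[\xi^e\prod_{a\in e}(1+\theta L_a)\Big]
=W\theta+\alpha_2\theta^2+\alpha_3\theta^3+\alpha_4\theta^4,
\end{equation}
where all $\alpha_j\ge0$. We only need to bound the even coefficients.

\begin{Lemma}\label{lem:even}
We have $\alpha_2\le1728KW$ and $\alpha_4\le1641\Delta^2W$.
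\end{Lemma}
\begin{proof}
The expectation of $\xi^{e_0}\xi^{e_1}\xi^{e_2}$ is $1$ if $e_0$ is the symmetric difference of $e_1$ and $e_2$, and is $0$ otherwise. Hence $\alpha_2$ is the sum of $u^{e_0}$ over unordered pairs $\{e_1,e_2\}\subset F$ of the form
\[
e_1=\{a,c,s,t\},\qquad e_2=\{b,d,s,t\},\qquad e_0=\{a,b,c,d\}\in E,
\]
where $a$ owns $e_1$ and $b$ owns $e_2$. Name the two edges so that $k_{e_1}\le k_{e_2}$. Fix $e_1$ and one of the three choices of $c$. We sum over $e_2$, or equivalently over $e_0$. Since $e_1\in F$, one of the following cases applies.

\emph{The pair $\{s,t\}$ is light.} As $u_bu_d\le\sigma_{e_2}$, the sum is at most
\[
u_au_c\sum_{e_2\supset\{s,t\}}\sigma_{e_2}\le Ku^{e_1}.
\]

\emph{The pair $\{a,c\}$ is light.} The choice of owners gives $u_a\le u_s$ and $u_b\le u_t$. As $u_cu_d\le\sigma_{e_0}$, the sum is at most
\[
u_su_t\sum_{e_0\supset\{a,c\}}\sigma_{e_0}\le Ku^{e_1}.
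\]

\emph{We have $k_{e_1}\ge2$.} Then $k_{e_2}\ge2$, so $e_2$ has a split into heavy pairs that separates $s$ from $t$. By \eqref{heavy}, the sum is at most
\[
u_au_c\Big(\sum_{i\sim s}u_i\Big)\Big(\sum_{j\sim t}u_j\Big)\le D^2u^{e_1}.
\]
Thus $\alpha_2\le3\max(K,D^2)W\le1728KW$.

Let $n_a\le\Delta$ be the number of edges owned by $a$. Then $\|L_a\|_{L^2}^2=n_a$, and $\sum_a n_au_a^4\le W$ by the choice of owners. H\"older's inequality, Proposition \ref{bonami} and AM--GM give
\[
\alpha_4\le9^4\sum_{e\in E}\prod_{a\in e}u_a\sqrt{n_a}
\le\frac{9^4\Delta}{4}\sum_a u_a^4n_a^2\le1641\Delta^2W.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:grad}
For some $\theta\in\{\pm\theta_0,\pm\theta_0/2\}$, the gradient step satisfies $\E f(x)\le-\theta_0W/5$ and $\E\|x\|_4^4\le32$.
\end{Lemma}
\begin{proof}
The odd part $\phi(\theta)=W\theta+\alpha_3\theta^3$ of \eqref{poly} satisfies $8\phi(\theta_0/2)-\phi(\theta_0)=3\theta_0W$. So $\phi(\theta)\le-\theta_0W/3$ at one of the four points. By Lemma \ref{lem:even} and $\Delta^2\le K^3$, the even part is at most $0.09\,\theta_0W$ at all four points. Finally, Proposition \ref{bonami} gives $\E x_a^4\le u_a^4(1+9\theta_0\sqrt\Delta)^4\le2u_a^4$.
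\end{proof}

\begin{Theorem}\label{thm:alg}
For every $4$-graph, Algorithm \ref{alg} finds in deterministic polynomial time a nonzero rational vector $x$ with
\[
\lambda^H_{\min}(\cA)\le\frac{\cA x^4}{\|x\|_4^4}\le\frac{\lambda^H_{\min}(\cA)}{C\Delta^{2/3}},
\]
where $C$ is an absolute constant.
\end{Theorem}
\begin{proof}
Use Lemma \ref{lem:pair} if $W\le\nu/4$, and Lemma \ref{lem:grad} otherwise. In either case one of the five runs has
\[
\E\big[f(x)+\beta\|x\|_4^4\big]\le-2\cdot10^{-6}\nu/K .
\]
This margin is at least inverse polynomial, and all coefficients in the two steps are polynomially bounded. The expectation therefore stays negative when the coefficients are rounded to rationals with polynomially many bits.

There are only $|\mathcal P|$ choices of $Y$. For each of them, and for each gradient step, the expression is a polynomial of bounded degree in the signs. So the conditional expectations can be computed in polynomial time. The output satisfies $f(x)+\beta\|x\|_4^4<0$. Hence $x\ne0$ and $\cA x^4/\|x\|_4^4<-4\beta$. By \eqref{nu} and $K\le2\Delta^{2/3}$, we may take $C=4\cdot10^8$.
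\end{proof}

Any descent method started at this vector keeps the guarantee.

\section{Hardness for regular hypergraphs}

We return to an arbitrary even $r\ge4$. Hardness for sign vectors is not enough here, since an eigenvector may concentrate on a small part of the hypergraph. We first construct a form with a gap valid for all real vectors, and then realize it by a hypergraph.

\subsection{A form with nonnegative coefficients}

\begin{Lemma}\label{lem:form}
For every rational $\varepsilon\in(0,1)$ there is $B$ such that the following problem is NP-hard. The input is a list $\mathsf T$ of tuples in $\Omega^r$, where each element of the finite set $\Omega$ occurs exactly $B$ times in each position. With $\Phi(x)=\E_{\tau\in\mathsf T}x^\tau$, distinguish between
\begin{itemize}
\item[\rm(Y)] $\Phi(\chi)\le-(1-\varepsilon)$ for some $\chi\in\{\pm1\}^\Omega$;
\item[\rm(N)] $\Phi(x)\ge-\varepsilon\|x\|_{L^r}^r$ for all $x\in\R^\Omega$.
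\end{itemize}
\end{Lemma}
\begin{proof}
Put $h=r/2$ and $\rho=1-\varepsilon/2$. Choose $\delta>0$ with $9\delta^{2/h}(1-\rho)^{-2}\le\varepsilon$. Take a game from Proposition \ref{game} and a $t$-regular expander on $V$ from Proposition \ref{exp}, with transition matrix $P$. Let $\Sigma=\Lambda_V^t$ and $\Omega=V\times\{\pm1\}^\Sigma$.

A \emph{path} $(w,\pi)$ from $u\in U$ is sampled as follows. Choose a game neighbor $v$ of $u$. Then choose one of the $t$ pairs $(w,k)$ such that $v$ is the $k$th expander neighbor of $w$. Define $\pi:\Sigma\to\Lambda_U$ by $\pi(\sigma)=\pi_{uv}(\sigma_k)$.

To sample a tuple, choose uniform $u\in U$ and $z\in\{\pm1\}^{\Lambda_U}$. Independently choose three paths $(w_j,\pi_j)$ from $u$, uniform $\xi_1,\xi_2,\xi_3\in\{\pm1\}^\Sigma$, and $\eta_1,\eta_2\in\{\pm1\}^\Sigma$ with independent coordinates of mean $\rho$. The tuple consists of
\[
(w_1,\xi_1),\quad(w_1,\xi_1\eta_1(z\circ\pi_1)),\quad(w_2,\xi_2),\quad(w_2,-\xi_2\eta_2(z\circ\pi_2)),
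\]
followed by $r-4$ copies of $(w_3,\xi_3)$. Each entry is uniform on $\Omega$. Given $u$, all choices can be made from a uniform sample space of constant size. Listing the outcomes gives $\mathsf T$ and a constant $B$.

Suppose that a labeling satisfies every edge. Let $\sigma_w\in\Sigma$ list the labels of the expander neighbors of $w$, and put $\chi(w,\xi)=\xi(\sigma_w)$. Then $\Phi(\chi)=-\rho^2$, so (Y) holds.

Now suppose that the value is at most $\delta$, and let $x\in\R^\Omega$. Write $\hat x_w(S)$, for $S\subset\Sigma$, for the Fourier coefficients of $x(w,\cdot)$. Averaging over paths from $u$, define
\[
q_u(z)=\E\sum_S\rho^{|S|}\hat x_w(S)^2\prod_{\sigma\in S}z_{\pi(\sigma)},\qquad
\zeta_u=\E\,\E_\xi\,x(w,\xi)^{r-4}\ge0 .
\]
Then $\Phi(x)=\E_u[\zeta_u\E_zq_u(z)q_u(-z)]$. The Fourier coefficients of $q_u$ are nonnegative, so
\begin{equation}\label{Nu}
\E_zq_u(z)q_u(-z)\ge-\sum_{T\ne\emptyset}\hat q_u(T)^2\ge-\sum_{\ell\in\Lambda_U}\Big(\sum_{T\ni\ell}\hat q_u(T)\Big)^2=:-N_u^2,
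\end{equation}
with $N_u\ge0$. Put $b_w(\sigma)=\sum_{S\ni\sigma}\rho^{|S|}\hat x_w(S)^2$ and $a_w=\sum_\sigma b_w(\sigma)$. Since $k\rho^k\le(1-\rho)^{-1}$, Parseval's identity and Jensen's inequality give
\begin{equation}\label{amass}
\|a\|_{L^h}\le(1-\rho)^{-1}\|x\|_{L^r}^2 .
\end{equation}

For $v\in V$, average over the pairs $(w,k)$ belonging to $v$. The function $j\mapsto\E\sum_{\sigma:\sigma_k=j}b_w(\sigma)$ on $\Lambda_V$ is nonnegative and has total mass $(Pa)_v$. Write it as $(Pa)_v\gamma_v$, where $\gamma_v$ is a probability distribution. A set $S$ contributes to a coefficient $\hat q_u(T)$ with $\ell\in T$ only if $\ell\in\pi(S)$. Hence
\[
\sum_{T\ni\ell}\hat q_u(T)\le\E_{v|u}\big[(Pa)_v\,\gamma_v(\pi_{uv}^{-1}(\ell))\big].
\]
Let $\bar a$ be the mean of $a$, and let $\varphi_u(\ell)=\E_{v|u}\gamma_v(\pi_{uv}^{-1}(\ell))$. By the triangle inequality,
\[
N_u\le\bar a\,\|\varphi_u\|_2+\E_{v|u}|(Pa)_v-\bar a| .
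\]

Label each $v$ at random according to $\gamma_v$, and each $u$ by a maximizer of the probability vector $\varphi_u$. This shows that $\E_u\|\varphi_u\|_2^h\le\E_u\max_\ell\varphi_u(\ell)\le\delta$. The map $a\mapsto Pa-\bar a$ has norm at most $\sqrt\delta$ on $L^2$ and at most $2$ on $L^\infty$. By the Riesz--Thorin theorem, its norm on $L^h$ is at most $2\delta^{1/h}$. Thus $\|N\|_{L^h}\le3\delta^{1/h}\|a\|_{L^h}$. Combining \eqref{Nu} and \eqref{amass} with the inequalities of H\"older and Jensen, we obtain
\[
\Phi(x)\ge-\E_u\zeta_uN_u^2\ge-\|x\|_{L^r}^{r-4}\|N\|_{L^h}^2\ge-\varepsilon\|x\|_{L^r}^r.\qedhere
\]
\end{proof}

\subsection{Removing repetitions}

Tuples of $\mathsf T$ may be repeated and may have repeated entries. The next lemma removes both defects. A \emph{box} is a Cartesian product of subsets of the ground set.

\begin{Lemma}\label{lem:dense}
For all $B$ and $\varepsilon>0$ there are $M$ and disjoint nonempty sets $S_1,\dots,S_B\subset\mathbb Z_M^r$ of equal size with the following properties. Each $S_c$ is invariant under adding $(1,\dots,1)$. Every tuple of $\bigcup_cS_c$ has distinct entries, and no two have the same set of entries. For all $c$ and $x_1,\dots,x_r\in\R^M$, with means $\bar x_k$,
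\[
\Big|\E_{s\in S_c}\prod_kx_k(s_k)-\prod_k\bar x_k\Big|\le\varepsilon\prod_k\|x_k\|_{L^r}.
\]
\end{Lemma}
\begin{proof}
Let $M$ be a large prime. For each translation orbit of $r$-subsets, independently choose a uniform $c\in[B]$ and a uniform ordering of one representative. Put its $M$ translates into $S_c$.

The number of members of $S_c$ in a box is a sum of at most $M^{r-1}$ independent variables in $[0,M]$. By Hoeffding's inequality, it deviates from its mean by more than $M^{r-1/2}$ with probability at most $2\exp(-2M^{r-2})$. There are at most $2^{rM}$ boxes. So for some outcome, $|S_c\cap I|=|I|/(Br!)+o(M^r)$ uniformly in $c$ and the box $I$. This remains true after deleting $o(M^{r-1})$ orbits to equalize the sizes.

The left side of the claimed inequality is therefore $o(1)\prod_k\|x_k\|_\infty$. Since $S_c$ has density at least $1/(2Br!)$, it is also at most $2Br!\prod_k\|x_k\|_{L^1}$. Suppose that $\|x_k\|_{L^r}\le1$. Deleting the entries of modulus above $T$ changes $x_k$ by at most $T^{1-r}$ in $L^1$. By multilinearity, the left side is at most $o(1)T^r+2Br!\,rT^{1-r}$. Choose $T$ and then $M$ large.
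\end{proof}

\begin{Theorem}\label{thm:reg}
For every even $r\ge4$ and $\varepsilon\in(0,1/2)$ there is $d$ such that, for $d$-regular $r$-graphs, it is NP-hard to distinguish between
\begin{itemize}
\item[\rm(Y)] $\cA\chi^r\le-(1-\varepsilon)dn$ for some $\chi\in\{\pm1\}^n$;
\item[\rm(N)] $\lambda^H_{\min}(\cA)\ge-\varepsilon d$.
\end{itemize}
\end{Theorem}
\begin{proof}
We may take $\varepsilon$ rational. Apply Lemmas \ref{lem:form} and \ref{lem:dense} with $\varepsilon/2$. Give the members of $\mathsf T$ colors $c(\tau)\in[B]$ so that equal tuples get different colors. On the vertex set $\Omega\times\mathbb Z_M$ take the edges
\begin{equation}\label{lift}
\{(i_1,s_1),\dots,(i_r,s_r)\},\qquad \tau=(i_1,\dots,i_r)\in\mathsf T,\quad s\in S_{c(\tau)} .
\end{equation}
An edge determines $s$, its color and $\tau$. So the edges are distinct, and every vertex has degree $d=rB|S_1|/M$. Consequently $\cA x^r=dn\,\E_{e\in E}x^e$.

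In case (Y), extend $\chi$ constantly over the second coordinate. In case (N), let $\bar x\in\R^\Omega$ be the average of $x$ over the second coordinate. Lemma \ref{lem:dense} and AM--GM give
\[
\E_ex^e\ge\Phi(\bar x)-\tfrac\varepsilon2\|x\|_{L^r}^r\ge-\varepsilon\|x\|_{L^r}^r.\qedhere
\]
\end{proof}

\section{Optimality of the factor $\Delta^{2/3}$}

In this section $r=4$. We will replace each vertex by $N$ copies. This turns a positive definite symmetric $0/1$ tensor, with repeated indices allowed, into a hypergraph with degrees of order $N^3$ and least H-eigenvalue $-O(N)$. The main work is to prove that positive definiteness is hard to decide for such tensors.

\subsection{A sparse gadget}

The proof of the next lemma uses the deletion method as in \cite{bes}, and a division of terms by magnitude in the manner of \cite{fks}.

\begin{Lemma}\label{lem:sparse}
For every $Q$ there is $C_Q$ such that the following holds for all large integers $J$. There are $M$, a coloring of the pairs in $[M]$ by $[Q]$, and sets $S_1,\dots,S_Q\subset[M]^4$ with these properties.
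\begin{itemize}
\item[\rm(a)] Each tuple of $S_c$ has distinct entries, and its six pairs have color $c$. No two tuples have the same set of entries, and $\big||S_c|-30M^2\big|\le M^2$.
\item[\rm(b)] For $x_1,\dots,x_4\in\R^M$, put $z(s)=\max_k|x_k(s)|$ and $\mu_k=M^{-1/2}\sum_sx_k(s)$. With $\kappa=1/(4J)$,
\end{itemize}
\[
24\Big|\sum_{s\in S_c}\prod_kx_k(s_k)-30\prod_k\mu_k\Big|
\le(6-\kappa)\sum_{\{s,s'\}\text{ of color }c}z(s)^2z(s')^2+\frac{C_Q}{J^2}\|z\|_2^4 .
\]
\end{Lemma}
\begin{proof}
Fix a large $J$ and let $M\to\infty$. Color the pairs independently and uniformly. Select each ordered tuple with distinct entries independently with probability $p=30Q^6/M^2$. Let $S_c$ consist of the selected tuples whose six pairs have color $c$. We claim that, after some deletions, the following hold with positive probability.
\begin{itemize}
\item[(i)] $\big||S_c\cap I|-30|I|/M^2\big|\le J^{-30}M^2$ for every $c$ and every box $I$.
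\item[(ii)] Any $w$ points contain at most $3w^{3/2}+6pw^4$ tuples.
\item[(iii)] Each pair lies in at most $J$ tuples.
\item[(iv)] Any $k$ tuples, $2\le k\le J^{112}$, cover at least $2k+2$ points.
\end{itemize}

Recoloring one pair changes the number of color-$c$ tuples of $[M]^4$ in a box by at most $12M^2$. Apply McDiarmid's inequality to the coloring and Chernoff's inequality to the selection. Before deletions, they give $|S_c\cap I|=30|I|/M^2+O(M^{7/4})$ except with probability $\exp(-\Omega(M^{3/2}))$. A union bound covers all $2^{4M}$ boxes.

With $k=\lceil3w^{3/2}+6pw^4\rceil$, property (ii) fails for a given $w$ with probability at most $M^w(\mathrm e\,pw^4/k)^k$. The base $\mathrm e\,pw^4/k$ is always below $1/2$, and it is $O(1/M)$ when $w\le M^{1/4}$. In both ranges of $w$ the probability is at most $M^{-w}$ for large $M$. So (ii) holds with probability $1-o(1)$.

To obtain (iii), delete every selected tuple that has a pair lying in more than $J$ selected tuples. The expected number deleted is at most
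\[
6pM^4(12pM^2)^J/J!\le J^{-31}M^2 .
\]
To obtain (iv), delete one tuple from each violating family. The expected number of such families is $\sum_kO(M^{2k+1}p^k)=O_{J,Q}(M)$. By Markov's inequality, the total number of deletions is at most $3J^{-31}M^2$ with probability at least $1/2$. This proves the claim, and (a) follows.

For (b), assume $\|z\|_2=1$. From here on, implied constants depend only on $Q$. For a tuple $s$ write $z^s=\prod_kz(s_k)$. Assign each tuple of $S_c$ to the first of the following classes that applies.

\emph{Class 1: all four values of $z$ are at most $J^7/\sqrt M$.} Let $x_k'$ be $x_k$ restricted to the points with $z\le J^7/\sqrt M$, and define $\mu_k'$ accordingly. Then $|\mu_k|,|\mu_k'|\le1$ and $|\mu_k-\mu_k'|\le J^{-7}$. A function bounded by $1$ is a difference of two convex combinations of indicator functions. So by (i), the sum over this class differs from $30\prod_k\mu_k'$ by at most $16J^{-30}J^{28}$. It therefore equals $30\prod_k\mu_k+O(J^{-2})$.

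For the remaining classes it suffices to bound the sum of $z^s$.

\emph{Class 2: all four values exceed $J^{-14}$.} There are at most $J^{28}$ such points, and hence at most $J^{112}$ such tuples. Every nonempty family of them contains a tuple that shares at most one of its pairs with the others. Otherwise the incidence graph of tuples and shared pairs contains a cycle through some $k\ge2$ tuples. Along this cycle, the first tuple covers four points, the last adds at most one, and each other tuple adds at most two. The total is at most $2k+1$, contrary to (iv).

We can thus order the class so that each tuple has at most one pair lying in an earlier tuple. Let each pair give weight $6-2\kappa$ to the first tuple containing it, and weight $\kappa/J$ to each later one. By (iii), it gives out at most $6-\kappa$ in total. For one tuple, apply AM--GM to each of its three splits. The weighted sum of $z(s)^2z(s')^2$ over its six pairs is then at least the product of its four values times
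\[
4(6-2\kappa)+2\sqrt{(6-2\kappa)\kappa/J}\ \ge\ 24-8\kappa+4\sqrt{\kappa/J}=24 .
\]
So $24\sum z^s$ over this class is at most the first term on the right of (b).

\emph{Class 3: the largest value is at least $J^3$ times the smallest.} Here $z^s$ is at most $J^{-3}$ times the product of the squares of the two largest values. By (iii), the sum is at most $J^{-2}$.

\emph{Class 4: all other tuples.} The smallest value lies in $[t,2t)$ for a power of two $t$ with $J^4/(2\sqrt M)\le t\le J^{-14}$. Then $z^s\le(2J^3t)^4$, and the tuple lies among the at most $t^{-2}$ points with $z\ge t$. By (ii), the sum is at most
\[
16J^{12}\sum_t(3t+6pt^{-4})=O\big(J^{12}(J^{-14}+J^{-16})\big)=O(J^{-2}).
\]
Adding the four estimates proves (b).
\end{proof}

\subsection{Positive definiteness of $0/1$ tensors}

For a $4$-graph with edge set $E_0$ and a graph $\Gamma$, both on $[n_0]$, define
\[
g(x)=24\sum_{e\in E_0}x^e+6\sum_{\{a,b\}\in\Gamma}x_a^2x_b^2+\sum_ax_a^4 .
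\]
This is the form of a symmetric tensor with entries in $\{0,1\}$.

\begin{Lemma}\label{lem:pattern}
For $E_0$ and $\Gamma$ with degrees bounded by an absolute constant, it is NP-hard to distinguish between
\begin{itemize}
\item[\rm(Y)] $g(\chi)\le-n_0$ for some $\chi\in\{\pm1\}^{n_0}$;
\item[\rm(N)] $g(x)\ge\frac12\|x\|_4^4$ for all $x\in\R^{n_0}$.
\end{itemize}
\end{Lemma}
\begin{proof}
Take $\mathsf T$ from Lemma \ref{lem:form} with $\varepsilon=1/4$. Let $\mathsf T'$ consist of two copies of $\mathsf T$ and $B$ copies of $(i,i,i,i)$ for every $i\in\Omega$. Then $|\mathsf T'|=3B|\Omega|$ and
\[
\Psi(x):=\sum_{\tau\in\mathsf T'}x^\tau=B|\Omega|\big(2\Phi(x)+\|x\|_{L^4}^4\big).
\]
In case (Y) we have $\Psi(\chi)\le-B|\Omega|/2$. In case (N) we have $\Psi\ge0$ everywhere.

Each index lies in at most $9B$ members of $\mathsf T'$. Color these members greedily with $Q=36B$ colors, so that members sharing an index have different colors. Fix a gadget from Lemma \ref{lem:sparse} with $J\ge288BC_Q$. It is a finite object independent of the input.

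On the vertex set $\Omega\times[M]$, define $E_0$ as in \eqref{lift}, using $\mathsf T'$ and these sets $S_c$. The edges are distinct by (a) and the coloring. Join two distinct vertices in $\Gamma$ if their first coordinates are equal or occur in a common tuple. All degrees are bounded, and those of $\Gamma$ are at most $36BM$.

In case (Y), extend $\chi$ constantly over the second coordinate. By (a),
\[
g(\chi)\le24M^2\big(30\Psi(\chi)+3B|\Omega|\big)+108BM^2|\Omega|+M|\Omega|\le-M|\Omega|=-n_0 .
\]

In case (N), write $x_i=x(i,\cdot)$ and $\mu_i=M^{-1/2}\sum_sx(i,s)$. Apply (b) to each $\tau\in\mathsf T'$, and call the corresponding maximum $z_\tau$. A term $z_\tau(s)^2z_\tau(s')^2$ equals $x_a^2x_b^2$ for an edge of $\Gamma$ with $a=(i,s)$, $b=(i',s')$ and $i,i'$ in $\tau$. No edge of $\Gamma$ is used twice, since $i$ and the color of $\{s,s'\}$ determine $\tau$. Also $\sum_\tau\|z_\tau\|_2^4\le36B\sum_i\|x_i\|_2^4$. Summing gives
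\[
g(x)\ge720\Psi(\mu)+\kappa\sum_{\{a,b\}\in\Gamma}x_a^2x_b^2+\|x\|_4^4-\frac{36BC_Q}{J^2}\sum_i\|x_i\|_2^4 .
\]
The graph $\Gamma$ contains every pair with equal first coordinates, so
\[
\kappa\sum_{\{a,b\}\in\Gamma}x_a^2x_b^2+\frac12\|x\|_4^4\ge\frac1{8J}\sum_i\|x_i\|_2^4 .
\]
By the choice of $J$ and $\Psi(\mu)\ge0$, we obtain (N).
\end{proof}

\subsection{The lower bound}

\begin{Theorem}\label{thm:sharp}
There are absolute constants $c,C>0$ such that, for every fixed sufficiently large $\Delta$, it is NP-hard to distinguish between
\[
\lambda^H_{\min}(\cA)\le-c\Delta\qquad\text{and}\qquad\lambda^H_{\min}(\cA)\ge-C\Delta^{1/3}
\]
for $4$-graphs of maximum degree at most $\Delta$. Moreover, for every $\varepsilon>0$, it is NP-hard to approximate either $\lambda^H_{\min}(\cA)$ or $\lambda^Z_{\min}(\cA)$ of a $4$-graph within a factor $n^{2-\varepsilon}$.
\end{Theorem}
\begin{proof}
Take an instance of Lemma \ref{lem:pattern} and replace each vertex by $N$ copies, so that $n=n_0N$. The edges of the new $4$-graph are all sets consisting of
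\begin{itemize}
\item one copy of each vertex of an edge in $E_0$;
\item two copies of $a$ and two copies of $b$, where $\{a,b\}\in\Gamma$;
\item four copies of one vertex.
\end{itemize}
Its maximum degree is at most $C_1N^3$ for an absolute constant $C_1$.

For $x\in\R^n$, let $p_k(a)$ be the sum of the $k$th powers of $x$ over the copies of $a$, and put $t_a=p_1(a)$. By Newton's identities, the second and fourth elementary symmetric functions of these entries are
\[
\tfrac12(t^2-p_2)\qquad\text{and}\qquad\tfrac1{24}\big(t^4-6t^2p_2+3p_2^2+8tp_3-6p_4\big).
\]
So $24f(x)$ equals $g(t)$ plus terms that involve $p_2$, $p_3$ or $p_4$. We have $|p_3|\le p_2^{3/2}$ and $p_4\le p_2^2$, and $\Gamma$ has bounded degree. Young's inequality therefore gives
\begin{equation}\label{blow}
|24f(x)-g(t)|\le\tfrac12\|t\|_4^4+C_2\sum_ap_2(a)^2
\end{equation}
with an absolute constant $C_2$.

In case (N), \eqref{blow} gives $24f(x)\ge-C_2\sum_ap_2(a)^2$. This last sum is at most $N\|x\|_4^4$, and also at most $\|x\|_2^4$. Hence
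\[
\lambda^H_{\min}(\cA)\ge-C_2N/6,\qquad\lambda^Z_{\min}(\cA)\ge-C_2/6 .
\]

In case (Y), give each copy of $a$ the value $\chi_a$. Then $t=N\chi$ and $p_2(a)=N$. For $N$ above an absolute constant, \eqref{blow} gives $24f(x)\le-n_0N^4/4$. Hence
\[
\lambda^H_{\min}(\cA)\le-N^3/24,\qquad\lambda^Z_{\min}(\cA)\le-N^2/(24n_0).
\]

For the first assertion take $N=\lfloor(\Delta/C_1)^{1/3}\rfloor$. For the second take $N=n_0^k$ with $k$ fixed and large. Then $n=n_0^{k+1}$, and both gaps have order at least $n_0^{2k-1}$.
\end{proof}

Both assertions are optimal. Theorem \ref{thm:alg} gives the factor $O(\Delta^{2/3})$ for the H-eigenvalue, and this is $O(n^2)$. For the Z-eigenvalue, \eqref{triv} and $|\cA x^4|\le\|x\|_1^4/6$ give $1/4\le-\lambda^Z_{\min}(\cA)\le n^2/6$.

The first assertion also holds for every order $r=4j$. Replace each vertex $a$ by a block of $j$ vertices, and each edge by the union of its four blocks. The degrees do not change. Neither does $\lambda^H_{\min}(\cA)$, because $\sum_kx_{a,k}^{4j}\ge j(\prod_kx_{a,k})^4$ and equality is attainable for any value of the product.

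\section{Classification of the extreme eigenvalues}

Two elementary computations of Z-eigenvalues remain. The value in the first was found for hyperstars by Bu, Fan and Zhou \cite{bfz}. The second adapts a construction of Nesterov \cite{nes}.

\begin{Proposition}\label{prop:deg}
Every $r$-graph with $r\ge4$ satisfies $\lambda^Z_{\max}(\cL)=\lambda^Z_{\max}(\cQ)=\Delta$.
\end{Proposition}
\begin{proof}
Let $\|x\|_2=1$. For each edge $e$, AM--GM over its pairs gives
\[
\sum_{i\in e}x_i^2\ge\Big(\sum_{i\in e}x_i^2\Big)^2\ge\sum_{i\in e}x_i^4+r(r-1)|x^e|^{4/r}\ge\sum_{i\in e}x_i^r+r|x^e| .
\]
Summing over the edges bounds both forms by $\sum_id_ix_i^2\le\Delta$. The coordinate vector of a vertex of maximum degree attains $\Delta$.
\end{proof}

\begin{Proposition}\label{prop:clique}
It is NP-hard to compute $\lambda^Z_{\max}(\cA)$ or $\lambda^Z_{\min}(\cA)$ to inverse polynomial accuracy.
\end{Proposition}
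\begin{proof}
Take a graph with clique number $\omega\ge2$. Add to each edge one new vertex of its own, and $r-3$ further vertices common to all edges. Let $\alpha$ and $\beta$ be the squared norms of $x$ on the original and the private vertices, and let $\gamma_1,\dots,\gamma_{r-3}$ be its squared entries on the common vertices. By the Cauchy--Schwarz inequality and the Motzkin--Straus theorem \cite{ms}, the maximum of $f$ for these norms is
\[
\alpha\sqrt{\beta\gamma_1\cdots\gamma_{r-3}}\,\sqrt{(1-1/\omega)/2}.
\]
On the unit sphere this is largest when $\alpha=2/r$ and the other parameters equal $1/r$. Changing the sign of a common vertex negates $f$. Thus
\[
\lambda^Z_{\max}(\cA)=-\lambda^Z_{\min}(\cA)=r^{1-r/2}\sqrt{2(1-1/\omega)},
\]
and inverse polynomial accuracy determines $\omega$.
\end{proof}

\begin{Theorem}\label{thm:class}
Fix an even $r\ge4$.
\begin{itemize}
\item[\rm(a)] We have $\lambda^H_{\min}(\cL)=\lambda^Z_{\min}(\cL)=0$ and $\lambda^Z_{\max}(\cL)=\lambda^Z_{\max}(\cQ)=\Delta$. The values $\lambda^H_{\max}(\cA)$ and $\lambda^H_{\max}(\cQ)$ can be computed to accuracy $\varepsilon$ in time polynomial in $n$ and $\log(1/\varepsilon)$.
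\item[\rm(b)] The number $\Delta$ approximates $\lambda^H_{\max}(\cL)$ within a factor $2$, and every smaller constant factor is NP-hard.
\item[\rm(c)] It is NP-hard to approximate $\lambda^H_{\min}(\cA)$, $\lambda^H_{\min}(\cQ)$ or $\lambda^Z_{\min}(\cQ)$ within any constant factor.
\item[\rm(d)] It is NP-hard to compute $\lambda^Z_{\max}(\cA)$ or $\lambda^Z_{\min}(\cA)$.
\end{itemize}
\end{Theorem}
\begin{proof}
By \eqref{triv}, the form of $\cL$ is nonnegative, and it vanishes at the all-ones vector. The rest of (a) is Proposition \ref{prop:deg} together with the known polynomial time computability of spectral radii of symmetric nonnegative tensors \cite{fg}. Part (d) is Proposition \ref{prop:clique}.

A coordinate vector and \eqref{triv} give $\Delta\le\lambda^H_{\max}(\cL)\le2\Delta$. Now take the $d$-regular hypergraphs of Theorem \ref{thm:reg}. In case (Y), the vector $\chi$ gives $\lambda^H_{\min}(\cA)\le-(1-\varepsilon)d$ and
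\[
\lambda^H_{\max}(\cL)\ge(2-\varepsilon)d,\quad\lambda^H_{\min}(\cQ)\le\varepsilon d,\quad\lambda^Z_{\min}(\cQ)\le\varepsilon dn^{1-r/2}.
\]
In case (N), using $\|x\|_r^r\ge n^{1-r/2}\|x\|_2^r$, we get
\[
\lambda^H_{\max}(\cL)\le(1+\varepsilon)d,\quad\lambda^H_{\min}(\cQ)\ge(1-\varepsilon)d,\quad\lambda^Z_{\min}(\cQ)\ge(1-\varepsilon)dn^{1-r/2}.
\]
Since $\varepsilon$ can be arbitrarily small, (b) and (c) follow.
\end{proof}

\section{Conclusion}

We have shown that $\Theta(\Delta^{2/3})$ is the best polynomial time approximation factor for the least adjacency H-eigenvalue of a $4$-graph unless $\mathrm P=\mathrm{NP}$. We have also classified the twelve extreme eigenvalues for every even order at least $4$. In particular, unless $\mathrm{NP}=\mathrm{RP}$, no local method with random restarts and polynomial total running time can improve the order $\Delta^{2/3}$ in the worst case.

Our constants are large, and we make no claim about the practical speed of Algorithm \ref{alg}. Its guarantee is proved only for $r=4$. The optimal exponent of $\Delta$ for larger $r$, and the best approximation factor for the largest adjacency Z-eigenvalue, are not determined here.

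\begin{thebibliography}{99}
\small
\bibitem{alon} N. Alon. Explicit expanders of every degree and size. \emph{Combinatorica}, 41, 2021.
\bibitem{almss} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45, 1998.
\bibitem{bar} B. Barak et al. Beating the random assignment on constraint satisfaction problems of bounded degree. \emph{APPROX/RANDOM}, 2015.
\bibitem{bes} W. G. Brown, P. Erd\H{o}s and V. T. S\'os. Some extremal problems on $r$-graphs. In \emph{New Directions in the Theory of Graphs}, 1973.
\bibitem{bfz} C. Bu, Y. Fan and J. Zhou. Laplacian and signless Laplacian Z-eigenvalues of uniform hypergraphs. \emph{Front. Math. China}, 11, 2016.
\bibitem{ccq} J. Chang, Y. Chen and L. Qi. Computing eigenvalues of large scale sparse tensors arising from a hypergraph. \emph{SIAM J. Sci. Comput.}, 38, 2016.
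\bibitem{cz} J. Chang and Z. Zhu. An adaptive cubic regularization method for computing extreme eigenvalues of tensors. arXiv:2209.04971, 2022.
\bibitem{cd} J. Cooper and A. Dutle. Spectra of uniform hypergraphs. \emph{Linear Algebra Appl.}, 436, 2012.
\bibitem{ds} I. Dinur and D. Steurer. Analytical approach to parallel repetition. \emph{STOC}, 2014.
\bibitem{fei} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45, 1998.
\bibitem{fg} S. Friedland and S. Gaubert. Complexity of geometric programming in the Turing model and application to nonnegative tensors. arXiv:2301.10637, 2023.
\bibitem{fks} J. Friedman, J. Kahn and E. Szemer\'edi. On the second eigenvalue of random regular graphs. \emph{STOC}, 1989.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{has00} J. H\aa stad. On bounded occurrence constraint satisfaction. \emph{Inform. Process. Lett.}, 74, 2000.
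\bibitem{has01} J. H\aa stad. Some optimal inapproximability results. \emph{J. ACM}, 48, 2001.
\bibitem{hv} J. H\aa stad and S. Venkatesh. On the advantage over a random assignment. \emph{Random Structures Algorithms}, 25, 2004.
\bibitem{hl} C. Hillar and L.-H. Lim. Most tensor problems are NP-hard. \emph{J. ACM}, 60, 2013.
\bibitem{hzb} X. Hu, J. Zhou and C. Bu. Spectral bounds for the independence number of graphs and even uniform hypergraphs. arXiv:2603.07501, 2026.
\bibitem{lim} L.-H. Lim. Singular values and eigenvalues of tensors: a variational approach. \emph{IEEE CAMSAP}, 2005.
\bibitem{lzz} H. Lin, L. Zheng and B. Zhou. Largest and least H-eigenvalues of symmetric tensors and hypergraphs. arXiv:2306.14244, 2023.
\bibitem{mos} D. Moshkovitz. Parallel repetition from fortification. \emph{FOCS}, 2014.
\bibitem{ms} T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 17, 1965.
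\bibitem{nes} Y. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71, 2003.
\bibitem{od} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{qi05} L. Qi. Eigenvalues of a real supersymmetric tensor. \emph{J. Symbolic Comput.}, 40, 2005.
\bibitem{qi14} L. Qi. H$^+$-eigenvalues of Laplacian and signless Laplacian tensors. \emph{Commun. Math. Sci.}, 12, 2014.
\bibitem{raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27, 1998.
\bibitem{tre} L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. \emph{STOC}, 2001.
\end{thebibliography}

\end{document}
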